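# Nearly Halving the Exponent of Exhaustive Basis Selection by Affine Scaling, Using Quasipolynomially Many Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The best $k$-term approximation of a signal in a dictionary of $n$ vectors can be found by testing about $n^k$ supports. A randomized method is developed that, for fixed $k$ and $\epsilon>0$, needs only $n^{(1+\epsilon)\lceil k/2\rceil}$ real arithmetic operations, up to factors polynomial in the signal dimension and in the logarithms of two tolerances. It applies to every real dictionary and every signal. The price is a longer representation, with $k^{O(\log k)}\log(2/\eta)$ terms, where the implied constant depends only on $\epsilon$. With probability 0.99, the squared error is at most $1+\eta$ times that of the best $k$-term approximation, plus an additive tolerance that can be removed for integer data. For integer data, a $k$-sparse solution is recovered exactly if every set of $k^{O(\log k)}$ columns is linearly independent. The method is a meet-in-the-middle search in which the signal space is rescaled at every node, using a scaling derived from a block form of the Gaussian entropy.**

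## I. Introduction

An overcomplete dictionary can represent many signals compactly, provided that the right few vectors can be found. Matching pursuit [1], basis pursuit [2], and FOCUSS [3] are the classical ways of looking for them. Rao and Kreutz-Delgado [4] showed that FOCUSS is an affine scaling method for minimizing a diversity measure, and that its basic form descends the Gaussian entropy. These measures stand in for the number of nonzero coefficients, whose minimization they set aside as a matter of enumeration. The substitutes can have many local minima, and the experiments in [4] reach the desired solution by restarting at random. This raises the question of how much search is really needed when nothing is assumed about the dictionary or the signal.

Most later guarantees assume something about one or the other. Convex methods succeed for dictionaries with a restricted isometry property [5]. Chandrasekaran, Meka, and Stavropoulos [6] recently obtained small prediction error in polynomial time for essentially arbitrary dictionaries, but with a random support. The general problem is NP-hard [7]. Under a standard complexity assumption, it remains hard when many more than $k$ terms are allowed [8].

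For the general problem, little has been gained over testing all $\binom nk$ supports. Har-Peled, Indyk, and Mahabadi [9] approximate the best $k$-term error with about $n^{k-1}$ nearest neighbor queries. Gupte and Vaikuntanathan [10] show, under the weighted clique conjecture, that the exact optimum essentially requires enumeration. Kelner, Koehler, Meka, and Rohatgi [11] save a polynomial factor in regression with an arbitrary covariance, but their exponent is still $k-O(1)$. If $s$ terms are allowed, one can enumerate unions of $k$ blocks of $s/k$ columns, in the spirit of [12]. This costs about $(kn/s)^k$ trials, and so halves the exponent only when $s$ is of order $\sqrt n$. To our knowledge, no exponent $ck$ with $c<1$ was available for any number of terms independent of $n$.

In this paper, we bring the exponent arbitrarily close to $\lceil k/2\rceil$, with a number of terms that is quasipolynomial in $k$ and independent of the dictionary. For discrete coefficients, such a saving comes from listing and matching the sums of half the terms [13]. For real coefficients, each half sum ranges over a subspace, and the two halves can be arbitrarily large compared with their total. No fixed grid resolves this cancellation. We therefore use a coarse grid to divide the list of subspaces into shorter lists, rescale the space to suit each of them, and repeat. The main difficulty is to keep a subspace from being copied into too many lists.

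Several of the tools are known. The scaling is a subspace version of Tyler's iteration [14] in regularized form [15]. It is related to Forster's transform [16], which was used for exact regression in [17]. Removing dense clusters and hashing the rest follows Andoni and Razenshteyn [18], and we use the hyperplane hash of [19]. Cluster radii are chosen by region growing [20], and a determinant argument of the kind used in [21] limits the overlap. Reducing sparse regression to a greedy method over an enlarged family of features is the approach of [11]. Our contribution is the recursive construction of a family of about $n^{k/2}$ supports that serves this purpose for any dictionary.

The paper is organized as follows. Section II formulates the problem and states the results. Section III derives the scaling, and Section IV uses it to build the family of supports. Section V gives the basis selection algorithm and its consequences for exact and noisy data. Section VI concludes, and Appendix A analyzes the division step.

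## II. Problem Formulation

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$. As in [4], $\|\cdot\|$ is the 2-norm, and the *numerosity* $E^{(0)}(x)$ counts the nonzero entries $x[j]$. The best $k$-term error is

$$\sigma_k=\min\{\|b-Ax\|:E^{(0)}(x)\le k\}.$$

For an index set $J$, let $V_J$ be the span of the corresponding columns. We also write

$$|x|_A=\sum_j|x[j]|\,\|a_j\|.$$

This quantity does not increase when $A$ is multiplied on the left by an orthogonal projector.

An *operation* is a real arithmetic operation, a square root, a comparison, or the drawing of a Gaussian number or a uniform index. Rounding errors are not analyzed. From here on, the constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. The main result is the following.

*Theorem 1:* Let $2\le k\le n$ and $\epsilon,\eta,\tau\in(0,1]$, and put

$$K=\exp\!\big(C\epsilon^{-1}\ln^2(2k/\epsilon)\big)$$

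for a sufficiently large absolute constant $C$. There is a randomized algorithm that, for every $A$ and $b$, uses at most

$$K^{k/\epsilon}\;n^{(1+\epsilon)\lceil k/2\rceil}\;\mathrm{poly}\big(m,\ln(2/\eta),\ln(2/\tau)\big)$$

operations and returns a least-squares fit $\hat x$ on at most $K\ln(2/\eta)$ columns. With probability at least 0.99,

$$\|b-A\hat x\|^2\le\min_{E^{(0)}(x)\le k}\Big\{(1+\eta)\|b-Ax\|^2+\tau|x|_A^2\Big\}.\tag{1}$$

The number of terms does not depend on $\tau$, and the cost depends on it only through $\ln(2/\tau)$. Section V-C uses this to remove the last term of (1) for integer data.

The theorem rests on a structural result that does not involve $b$. It says that a sparse combination can be split into two pieces with controlled cancellation, whose supports come from a short list.

*Theorem 2:* Let $2\le k\le n$ and $\epsilon,\tau,\beta\in(0,1]$. There are a number $\kappa=\exp(O(\epsilon^{-1}\ln^2(2k/\epsilon)))\ge1$ and a randomized algorithm that, given any $A$, constructs a family $\mathcal F$ of

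$$O\big(n^{(1+\epsilon)\lceil k/2\rceil}\ln(2/\beta)\big)\tag{2}$$

index sets, each of size at most $\kappa$, with the following property. Each fixed $x$ with $E^{(0)}(x)\le k$ can, with probability at least $1-\beta$, be written as $x=x_1+x_2$, where each $x_i$ is supported in a member of $\mathcal F$ and

$$\|Ax_i\|\le\kappa\big(\|Ax\|+\sqrt\tau\,|x|_A\big),\qquad i=1,2.\tag{3}$$

The number of operations is at most (2) times $\kappa^{O(k/\epsilon)}\,\mathrm{poly}(m,\ln(2/\tau))$.

The exponent in (2) cannot be lowered below $k/2$. Indeed, for $\beta\le1/2$, some realization of $\mathcal F$ must cover half of all supports by unions of two members, so that $|\mathcal F|^2(2\kappa)^k\ge\frac12\binom nk$. This limits families of this kind and is not a lower bound for all algorithms.

## III. Affine Scaling of a List of Subspaces

Put $d=\lceil k/2\rceil$. A *list* $\mathcal L$ is a nonempty collection of $d$-element index sets, and $M$ denotes its size. For $S\in\mathcal L$, let the columns of $X_S$ be an orthonormal basis of $V_S$. We seek coordinates in which no direction is shared by many of these subspaces. A parameter $B\ge1$, fixed in Section IV, measures how far they are spread.

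### A. Algorithm Derivation

Consider the following cost on positive definite matrices $H$:

$$\operatorname{tr}H-\ln\det H+\frac BM\sum_{S\in\mathcal L}\ln\det(X_S^THX_S+\tau I).$$

The sum is a regularized block form of the Gaussian entropy. With $\Sigma=H^{-1}$, the necessary condition for a minimum is $\Sigma=\Phi(\Sigma)$, where

$$\Phi(\Sigma)=I+\frac BM\sum_{S\in\mathcal L}X_S\Pi_S(\Sigma)X_S^T,\qquad \Pi_S(\Sigma)=(X_S^T\Sigma^{-1}X_S+\tau I)^{-1}.$$

Following the methodology of [4], we relax this condition by freezing the weights at their previous values:

$$\Sigma_0=I,\qquad\Sigma_{i+1}=\Phi(\Sigma_i).\tag{4}$$

We stop at the first $i$ with $\Sigma_{i+1}\preceq2\Sigma_i$ and set $\Sigma=\Sigma_i$. We then compute square factors $G^TG=\Sigma^{-1}$ and $W_SW_S^T=\Pi_S(\Sigma)$, and define the scaled blocks

$$Y_S=GX_SW_S.$$

Note that $G\Sigma G^T=I$.

### B. Properties of the Scaling

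*Lemma 1:* The iteration (4) stops within $1+m\log_2(1+B/\tau)$ steps. At termination, $I\preceq\Sigma\preceq\Phi(\Sigma)$, and

$$\|G\|\le1,\qquad\|Y_S\|\le1,\qquad\frac1M\sum_{S\in\mathcal L}Y_SY_S^T\preceq\frac2BI.\tag{5}$$

*Proof:* The map $\Phi$ preserves the semidefinite order, and $I\preceq\Phi(\Sigma)\preceq(1+B/\tau)I$. Hence the iterates increase, and their determinants are at most $(1+B/\tau)^m$. A step that fails the stopping test more than doubles the determinant, which bounds the number of steps.

The bound on $G$ follows from $\Sigma\succeq I$. Next, $Y_S^TY_S\preceq W_S^T\Pi_S^{-1}W_S=I$. Finally, the average in (5) equals $G(\Phi(\Sigma)-I)G^T/B$, and $\Phi(\Sigma)\preceq2\Sigma$. □

The scaling may shrink some vectors enormously. The next lemma shows that these vectors lie close to the span of a few columns. Draw $h=\lceil8B^2d\rceil$ members $S_1,\dots,S_h$ of $\mathcal L$ independently and uniformly, and call their union $J$ the *anchor* of the list.

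*Lemma 2:* With probability at least $1/2$,

$$\operatorname{dist}(u,V_J)\le\sqrt2\,\|Gu\|\quad\text{for all }u\in\mathbb R^m.\tag{6}$$

*Proof:* Let $\hat\Sigma=I+(B/h)\sum_iX_{S_i}\Pi_{S_i}X_{S_i}^T$, whose mean is $\Phi(\Sigma)$. Since $\|Y_SY_S^T\|_F^2\le d$, independence gives

$$\mathbb E\,\|G(\hat\Sigma-\Phi(\Sigma))G^T\|_F^2\le B^2d/h\le1/8.$$

With probability at least $1/2$, this norm is at most $1/2$. Because $G\Phi(\Sigma)G^T\succeq I$, we then have $\hat\Sigma\succeq\Sigma/2$. The positive definite matrix $\hat\Sigma$ preserves $V_J$ and acts as the identity on $V_J^\perp$. Therefore

$$\operatorname{dist}(u,V_J)^2\le u^T\hat\Sigma^{-1}u\le2u^T\Sigma^{-1}u.\qquad\square$$

## IV. Construction of the Family of Supports

Suppose that two subspaces in a list contain nearly equal vectors. If the scaling makes these vectors short, the anchor accounts for them. Otherwise they point in nearly the same direction after scaling, and we use this to place both subspaces in a much shorter list.

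### A. Preparatory Results

Let $\alpha=\epsilon/4$ and $\Lambda=\lceil C_0(d/\alpha)^3\rceil$, where $C_0$ is a large absolute constant. Define

$$
\begin{aligned}
&L=\lceil2\alpha^{-1}\ln\Lambda\rceil, &&\theta_\ell=\tfrac18(2\Lambda)^{-\ell}\quad(0\le\ell\le L), &&\gamma=\theta_L/3,\\
&\Gamma=(2\Lambda^2)^{1/\alpha}, &&B=32\Gamma/\theta_L^2, &&P=(5\sqrt d/\gamma)^d,\\
&\delta=\tfrac1{16}(2P)^{-1/\alpha}, &&t=\lceil3\ln(P/\delta)\rceil, &&Q=\lceil2048P\Lambda^2/\delta^2\rceil.
\end{aligned}
$$

The quantities $L$, $t$, and $d\log_2(1+\Lambda/\theta_L^2)$ are all $O(d\alpha^{-2}\ln^2\Lambda)$. Since $\ln^2\Lambda=O(\Lambda^{1/3})$, we can choose $C_0$ so that

$$L\le\Lambda,\qquad t\le\Lambda,\qquad(1+\Lambda/\theta_L^2)^d<2^\Lambda.\tag{7}$$

We also have $P\ge\Lambda^2\ge16$, so $16\delta\le1/\Gamma$. Both $B$ and $1/\gamma$ are $\exp(O(\epsilon^{-1}\ln^2(2k/\epsilon)))$.

After scaling a list, we replace each subspace by finitely many unit vectors. Let $c$ range over the vectors whose entries are integer multiples of $\gamma/\sqrt d$ and that satisfy $\|c\|\le2$ and $\|Y_Sc\|\ge1/2$. The vectors $Y_Sc/\|Y_Sc\|$ are the *points of $S$*. There are at most $P$ of them, and they lie in a subspace of dimension at most $d$. Points of different members are treated as distinct even if they coincide.

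*Lemma 3:*

1. If $0\ne u\in V_S$ and $\|Gu\|^2\ge\tau\|u\|^2$, then some point of $S$ is within $\gamma$ of $Gu/\|Gu\|$.
2. For any unit vector $w$, at most $M/\Gamma$ members have a point $q$ with $|q^Tw|\ge\theta_L$.

*Proof:* Write $u=X_S\xi$, and put $c_0=W_S^{-1}\xi/\|Gu\|$. Then $Y_Sc_0=Gu/\|Gu\|$, and

$$\|c_0\|^2=\frac{\|Gu\|^2+\tau\|u\|^2}{\|Gu\|^2}\le2.$$

The nearest grid vector $c$ is within $\gamma/2$ of $c_0$. Thus $\|c\|\le2$, and $Y_Sc$ is within $\gamma/2$ of the unit vector $Y_Sc_0$. Normalization moves it by at most another $\gamma/2$, which proves the first part.

Every point of $S$ satisfies $|q^Tw|\le4\|Y_S^Tw\|$. By (5) and Markov's inequality, the fraction of members counted in the second part is at most $32/(B\theta_L^2)=1/\Gamma$. □

### B. The Division Step

Initially all points are *live*. A list without points has no children. Otherwise, its children are produced in two stages.

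*Stage 1 (cluster removal):* Repeat the following $Q$ times. Draw $w$ uniformly from all the points. Let $M_\ell$ be the number of members having a live point $q$ with $|q^Tw|\ge\theta_\ell$. If $M_0<\delta M/16$, do nothing. Otherwise, perform a *removal*:

1. Choose a level $\ell<L$ such that
$$(M_{\ell+1}/M)^{1+\alpha}\le M_\ell/M.\tag{8}$$
2. Form a child from the members counted by $M_{\ell+1}$.
3. Declare dead every point with $|q^Tw|\ge2\theta_{\ell+1}$.

*Stage 2 (hashing):* Draw independent standard Gaussian vectors $g_1,\dots,g_t$, and label each live point $q$ by the signs of $g_1^Tq,\dots,g_t^Tq$. For each label that occurs, collect the members having a live point with that label. Keep this collection as a child if its size is at most $16\delta M$.

*Lemma 4:* A level satisfying (8) always exists, and the children $\mathcal L_1,\mathcal L_2,\dots$ have the following properties.

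1. For every outcome, $|\mathcal L_i|\le M/\Gamma$ and $\sum_i|\mathcal L_i|^{1+2\alpha}\le M^{1+2\alpha}$.
2. If $S$ and $S'$ have points $p$ and $p'$ with $\|p-p'\|\le\theta_L$, then with probability at least $1/2$ some child contains both $S$ and $S'$.

The proof is given in Appendix A. Each round of Stage 1 is one pass through at most $PM$ points. The scaling, the anchor, and the division therefore cost

$$M\,(P/\delta)^{O(1)}\,\mathrm{poly}(m,\ln(2/\tau))\tag{9}$$

operations together, which is linear in $M$.

### C. Proof of Theorem 2

Start from the list of all $N=\binom nd$ index sets of size $d$. Scale it, draw its anchor, divide it, and treat each child in the same way with fresh randomness. For each list $\mathcal L$ in the resulting tree, with anchor $J$, put the sets $J\cup S$, $S\in\mathcal L$, into $\mathcal F$. Build $\lceil2N^\alpha\ln(2/\beta)\rceil$ such trees independently, and set

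$$\kappa=\max\{(h+1)d,\ 4/\gamma\}.$$

*Size and Cost:* Since $\Gamma^\alpha\ge2$, a tree has at most $1+\alpha\log_2N\le2N^\alpha$ generations. By Lemma 4, the list sizes in each generation sum to at most $N^{1+2\alpha}$. The total over all trees is $O(N^{1+4\alpha}\ln(2/\beta))$. This gives (2), and (9) gives the operation count.

*Splitting:* Fix $x$ with $E^{(0)}(x)\le k$. Divide its support into two parts to write $x=y-y'$, where $y$ and $y'$ are supported in $d$-element sets $S$ and $S'$. Put

$$u=Ay,\qquad u'=Ay',\qquad\rho=\|Ax\|+\sqrt\tau\,|x|_A.$$

Each of $\|u-u'\|$, $\sqrt\tau\|u\|$, and $\sqrt\tau\|u'\|$ is at most $\rho$.

We claim that the tree grown from any list of size $M$ containing $S$ and $S'$ supplies a splitting (3) with probability at least $\frac12M^{-\alpha}$. The proof is by induction on $M$. Let $G$ be the scaling of this list.

Suppose first that $\|Gu\|\le2\rho/\gamma$. By Lemma 2, with probability at least $1/2$ there is a vector $z$ supported in the anchor $J$ with $\|u-Az\|\le3\rho/\gamma$. Take $x_1=y-z$ and $x_2=z-y'$. They sum to $x$ and are supported in $J\cup S$ and $J\cup S'$. Moreover,

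$$\|Ax_1\|\le3\rho/\gamma,\qquad\|Ax_2\|\le\|Ax_1\|+\|Ax\|\le4\rho/\gamma,$$

so (3) holds.

Suppose instead that $\|Gu\|>2\rho/\gamma$. Since $\|G\|\le1$, both $\|Gu\|$ and $\|Gu'\|$ exceed $\rho$. The first part of Lemma 3 therefore applies to both $u$ and $u'$. In addition,

$$\left\|\frac{Gu}{\|Gu\|}-\frac{Gu'}{\|Gu'\|}\right\|\le\frac{2\|G(u-u')\|}{\|Gu\|}\le\gamma.$$

Hence $S$ and $S'$ have points within $3\gamma=\theta_L$ of each other. By the second part of Lemma 3, the existence of a point forces $M\ge\Gamma$, so this case does not arise at the base of the induction. By Lemma 4, some child contains $S$ and $S'$ with probability at least $1/2$. The induction hypothesis then gives success probability at least

$$\tfrac12\cdot\tfrac12(M/\Gamma)^{-\alpha}\ge\tfrac12M^{-\alpha}.$$

This proves the claim. Each full tree succeeds with probability at least $\frac12N^{-\alpha}$, so all of them fail with probability at most $\beta$. □

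## V. The Basis Selection Algorithm

### A. Algorithm

Assume $b\ne0$, and let $D=\lceil8\kappa^2\ln(32\kappa^2/\eta)\rceil$. Every call to Theorem 2 below uses fresh randomness, tolerance $\tau/2$, and $\beta=0.01/(D+1)$.

1. Construct $\mathcal F$ for $\bar A=(I-bb^T/\|b\|^2)A$. Let $J_0\in\mathcal F$ minimize $\operatorname{dist}(b,V_{J_0})$.
2. For $i=0,\dots,D-1$, let $R_i$ be the orthogonal projector onto $V_{J_i}^\perp$, and construct $\mathcal F$ for $R_iA$. Choose $J\in\mathcal F$ to minimize $\operatorname{dist}(b,V_{J_i\cup J})$, and set $J_{i+1}=J_i\cup J$.
3. Return a least-squares fit $\hat x$ on $J_D$.

Here $V_J$ always refers to the original columns of $A$. The output uses at most $\kappa(D+1)\le K\ln(2/\eta)$ columns. The operation count in Theorem 1 follows from Theorem 2, since each member of $\mathcal F$ requires one least-squares computation.

### B. Convergence Analysis

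We now prove (1). Fix a minimizer $x$ of its right side, and put

$$\sigma=\|b-Ax\|,\qquad\zeta=\sqrt{\tau/2}\,|x|_A,\qquad r_i=R_ib\quad(0\le i\le D).$$

With probability at least 0.99, all $D+1$ calls split this $x$. Assume that they do.

*Initial Error:* We show that

$$\|r_0\|\le4\kappa(\sigma+\zeta).\tag{10}$$

This is clear if $\|b\|\le2\sigma$, so suppose that $\|b\|>2\sigma$. Since $\|\bar Ax\|\le\sigma$, the first call gives $x=x_1+x_2$ with $\|\bar Ax_j\|\le\kappa(\sigma+\zeta)$. Write $Ax_j=\lambda_jb+\bar Ax_j$. Then

$$\lambda_1+\lambda_2=\frac{b^TAx}{\|b\|^2}\ge1-\frac{\sigma}{\|b\|}\ge\frac12,$$

so some $\lambda_j\ge1/4$. The vector $x_j/\lambda_j$ is supported in a member of $\mathcal F$, and its residual is $-\bar Ax_j/\lambda_j$. This proves (10).

*Descent:* At step $i$, let $v=R_iAx$, so that $\|r_i-v\|\le\sigma$. Let $g$ be the largest norm of the projection of $r_i$ onto a subspace $R_iV_J$ with $J\in\mathcal F$. Then $\|r_{i+1}\|^2=\|r_i\|^2-g^2$.

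By (3), $v$ is a sum of two vectors from such subspaces, each of norm at most $\kappa(\|v\|+\zeta)$. Consequently,

$$\|r_i\|^2-\sigma^2+\|v\|^2\le2r_i^Tv\le4\kappa g(\|v\|+\zeta)\le\|v\|^2+\zeta^2+8\kappa^2g^2.$$

Thus $e_i=\|r_i\|^2-\sigma^2-\zeta^2$ satisfies $g^2\ge e_i/(8\kappa^2)$, and

$$e_{i+1}\le\Big(1-\frac1{8\kappa^2}\Big)e_i.$$

By (10), $e_0\le32\kappa^2(\sigma^2+\zeta^2)$. The choice of $D$ gives $e_D\le\eta(\sigma^2+\zeta^2)$. Hence $\|r_D\|^2\le(1+\eta)\sigma^2+2\zeta^2$, which is (1). This completes the proof of Theorem 1. □

### C. Exact and Noisy Data

*Corollary 1:* Let $A$ and $b$ have integer entries of magnitude at most $U$, where $U\ge2$. Using

$$K^{k/\epsilon}\,n^{(1+\epsilon)\lceil k/2\rceil}\,\mathrm{poly}(m,\ln k,\ln U,\ln(2/\eta))$$

operations, one obtains $\hat x$ with $E^{(0)}(\hat x)\le K\ln(2/\eta)$ such that, with probability at least 0.99,

$$\|b-A\hat x\|^2\le(1+2\eta)\sigma_k^2.$$

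In particular, suppose that $b=Ax$ with $E^{(0)}(x)\le k$, and take $\eta=1$. With this probability, $\hat x$ represents $b$ exactly with at most $K$ terms. If every set of at most $K+k$ columns is linearly independent, then $\hat x=x$.

*Proof:* Put $\Delta=(mU^2)^m$. The Gram determinant of any independent set of columns of $[A\ b]$ is an integer between 1 and $\Delta$. A nonzero squared distance from one such column to the span of others is a ratio of two of these determinants, and so is at least $1/\Delta$.

Choose $x$ attaining $\sigma_k$ and supported on independent columns. Then $\|Ax\|\le\|b\|\le\sqrt\Delta$. Projecting away the other columns of the support gives $|x[j]|\le\Delta$, and hence $|x|_A^2\le k^2\Delta^3$.

With $\tau=\eta/(2k^2\Delta^4)$, the last term in (1) is at most $\eta/(2\Delta)$. If $\sigma_k>0$, this is at most $\eta\sigma_k^2$. If $\sigma_k=0$, the squared least-squares residual is below $1/\Delta$ and must vanish. Finally, $\hat x-x$ is a null vector with at most $K+k$ nonzero entries, which gives the last assertion. □

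*Corollary 2:* Let $A$ be any real matrix and $b=Ax+e$, where $E^{(0)}(x)\le k$, $e\sim\mathcal N(0,\nu^2I)$, and $\nu>0$. Run the algorithm with $\eta=1/m$ and any $\tau\in(0,1]$ satisfying $\tau|x|_A^2\le\nu^2$. With probability at least 0.9,

$$\frac1m\|A(\hat x-x)\|^2=O\Big(\frac{\nu^2K\ln(2m)\ln n}{m}\Big).$$

*Proof:* Let $f=A(\hat x-x)$ and $s=\min\{n,\lfloor K\ln(2m)\rfloor+k\}$. Let $\mu$ be the largest norm of the projection of $e$ onto a span of $s$ columns. When (1) holds,

$$\|f\|^2\le2\mu\|f\|+\|e\|^2/m+\nu^2,$$

and therefore $\|f\|^2\le4\mu^2+2\|e\|^2/m+2\nu^2$.

There are at most $n^s$ spans, so $\mathbb E\exp(\mu^2/(4\nu^2))\le n^s2^{s/2}$. Jensen's inequality gives $\mathbb E\mu^2=O(\nu^2s\ln n)$. Since $\mathbb E\|e\|^2/m=\nu^2$, Markov's inequality completes the proof. □

This error bound is within a factor $O(K\ln(2m)/k)$ of the usual bound for exhaustive search. It does not depend on the conditioning of $A$ or on the location of the support.

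## VI. Conclusion

We have shown that the best $k$-term error in an arbitrary dictionary can be approached with about the square root of the work of enumeration, for fixed $k$, if quasipolynomially many terms are allowed. For integer data, the sparsest solution itself is found when sets of that many columns are independent. The mechanism is repeated affine scaling: at each node, a cancellation between two half sums is either accounted for by a few sampled columns or confined to a much shorter list.

The result concerns asymptotic complexity. Its constants are large, the lists require memory of order $n^{\lceil k/2\rceil}$, and no claim is made about practical performance or about the FOCUSS iteration itself. We do not know whether polynomially many terms suffice for the same exponent. The question in [6] of reaching an exponent $o(k)$ is also left open.

## Appendix A

This Appendix proves Lemma 4 in four stages: existence of a level, a bound on overlap, the size of the children, and preservation of a close pair.

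*Existence of a Level:* Consider a removal, and let $F_\ell=\ln(M/M_\ell)$. By (7), $F_0\le\ln(16/\delta)\le t\le\Lambda$. By Lemma 3, $F_L\ge\ln\Gamma\ge1$. If (8) failed at every level, then

$$F_0>(1+\alpha)^LF_L\ge e^{\alpha L/2}\ge\Lambda,$$

which is a contradiction.

*Overlap:* Fix a member $S$ and a level $\ell$. We claim that $S$ is counted by $M_\ell$ in fewer than $\Lambda$ of the removals made at level $\ell$.

Suppose otherwise. Let $w_1,\dots,w_\Lambda$ be the vectors drawn in $\Lambda$ such removals, in order. Let $q_i$ be a point of $S$ that is live at the $i$th of them and satisfies $|q_i^Tw_i|\ge\theta_\ell$. Put $\theta=2\theta_{\ell+1}=\theta_\ell/\Lambda$. Since $q_i$ survived the earlier removals,

$$|q_i^Tw_j|<\theta\qquad(j<i).$$

Replace each $w_i$ by its projection onto the range of $Y_S$. This preserves the inner products and leaves $\|w_i\|\le1$. On that subspace, define

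$$H_i=\theta^2I+\sum_{j<i}w_jw_j^T.$$

Then $q_i^TH_iq_i\le\Lambda\theta^2\le\theta_\ell^2$. By the Cauchy–Schwarz inequality,

$$w_i^TH_i^{-1}w_i\ge\frac{(q_i^Tw_i)^2}{q_i^TH_iq_i}\ge1.$$

It follows that $\det H_{i+1}\ge2\det H_i$, and hence

$$2^\Lambda\le\frac{\det H_{\Lambda+1}}{\det H_1}\le(1+\Lambda/\theta^2)^d\le(1+\Lambda/\theta_L^2)^d.$$

This contradicts (7) and proves the claim. Summing over members and levels, with each removal counted at its chosen level, gives

$$\sum_{\text{removals}}M_\ell\le L\Lambda M\le\Lambda^2M.\tag{11}$$

Every term is at least $\delta M/16$, so there are at most $16\Lambda^2/\delta$ removals.

*Size of the Children:* A child from Stage 1 has size $M_{\ell+1}\le M_L\le M/\Gamma$. By (8) and (11),

$$\sum_{\text{removals}}\Big(\frac{M_{\ell+1}}M\Big)^{1+2\alpha}\le\Gamma^{-\alpha}\sum_{\text{removals}}\frac{M_\ell}M\le\Gamma^{-\alpha}\Lambda^2=\frac12.$$

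A child from Stage 2 has size at most $16\delta M\le M/\Gamma$, and each member lies in at most $P$ such children. Their contribution to $\sum_i(|\mathcal L_i|/M)^{1+2\alpha}$ is at most $P(16\delta)^{2\alpha}\le1/2$. This proves the first part of the lemma.

*Preservation of a Close Pair:* Suppose that $p$ or $p'$ dies in Stage 1, and consider the first removal at which this happens. Both points are live when the child is formed. Their inner products with $w$ are both at least $2\theta_{\ell+1}-\theta_L\ge\theta_{\ell+1}$ in absolute value. That child therefore contains $S$ and $S'$. It remains to bound the probability that both points stay live and Stage 2 fails to keep them together.

Call $p$ *crowded* if at least $\delta M$ members have a live point $q$ with $q^Tp\ge1/2$. If $p$ is crowded at the start of a round, choose one such point from each of these members, and call the resulting collection $Z$. The mean of $Z$ has norm at least $1/2$, so the average of $q^Tq'$ over $Z\times Z$ is at least $1/4$. At least $1/8$ of the ordered pairs thus have $q^Tq'\ge1/8=\theta_0$. In turn, at least $|Z|/16$ points of $Z$ each have at least $|Z|/16$ such partners.

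Drawing any of these points as $w$ causes a removal. A round that starts with $p$ crowded therefore causes a removal with conditional probability at least $\delta/(16P)$. Since there are at most $16\Lambda^2/\delta$ removals, the expected number of such rounds is at most $256P\Lambda^2/\delta^2$. Dead points never revive, so if $p$ is crowded at the end, it was crowded in all $Q$ rounds. By Markov's inequality, this has probability at most $1/8$.

Now condition on an outcome of Stage 1 in which $p$ and $p'$ are live and $p$ is not crowded. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. A point with $q^Tp<1/2$ thus receives the label of $p$ with probability at most $(2/3)^t\le\delta/P$. The expected number of members collected under that label is at most

$$\delta M+PM\cdot\delta/P=2\delta M.$$

This collection is therefore discarded with probability at most $1/8$. Finally, the angle between $p$ and $p'$ is at most $\pi\theta_L/2$, so their labels differ with probability at most $t\theta_L/2\le1/32$.

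The total failure probability is at most $1/8+1/8+1/32<1/2$. □
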